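# Overfitting and the limits of adaptation in Gibbs posterior inference for Youden's index cutoff

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Gibbs posterior on splines gives inference on the covariate-adjusted Youden cutoff without a model for the data. Syring (2021) studied it with a fixed number of knots and pointed to random series priors as a way to let that number vary. We determine what such priors achieve with one covariate, known class probabilities, and regular distributions (bounded densities, a quadratic risk minimum, and a cutoff of Hölder smoothness $\alpha\le4$). The spline coefficients are independent draws from a bounded, continuous, positive density. At any constant learning rate, and at every regular distribution, the posterior is inconsistent under a geometric prior on the number of knots and has error of exact order $1/\log n$ under a Poisson prior. No fixed prior on the number of knots, with any bounded deterministic learning rates, adapts to smoothness. Concentration at rate $n^{-r}$ over $\alpha$-smooth cutoffs and at rate $n^{-s}$ at one normal model with a constant cutoff, where $r\le s<1/3$, forces $s+(2+1/\alpha)r\le1$, and this boundary is sharp. In contrast, given a bound on the regularity constants, one fixed prior with lattice-valued coefficients attains the minimax rate $n^{-\alpha/(3\alpha+1)}$ for all $\alpha\le4$ at a constant learning rate.

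## 1 Introduction

The test result above which a patient should be called diseased often depends on who the patient is. The blood glucose level that best indicates diabetes, for example, changes with age (Xu et al., 2014). The covariate-adjusted Youden cutoff describes this dependence by a function whose smoothness is rarely known in advance.

Syring (2021) places a prior directly on this function and updates it with a weighted misclassification loss. His Theorem 4.2 says that, for a given tolerance and a sufficiently large fixed number of B-splines, the resulting Gibbs posterior eventually lies within that tolerance of the cutoff. It gives no rate. His covariate examples use the learning rate $\omega_n=1$, and he names the random series priors of Shen and Ghosal (2015) as the way to let the number of B-splines vary. With a likelihood, these priors adapt to unknown smoothness up to logarithmic factors. It is natural to hope that they would turn his theorem into an adaptive rate result.

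The existing theory leaves this open. Upper bounds for Gibbs posteriors under margin conditions typically use a learning rate that vanishes at a speed tied to the target rate (Grünwald and Mehta, 2020; Syring and Martin, 2023). Adaptation has been obtained from data-dependent learning rates (Catoni, 2007; Grünwald, 2012) and from penalties that depend on $n$ (Tsybakov and van de Geer, 2005; see also Massart and Nédélec, 2006). The closest negative results are those of Grünwald and Langford (2007), Zhu and Srebro (2025), and Zhu, Ohannessian and Srebro (2026). They show that Bayesian, PAC-Bayesian and minimum description length classifiers can be inconsistent, and the last two papers study the worst-case limiting error. Those lower bounds use a prior and a distribution built for the purpose. They do not say how a standard prior behaves at a given smooth distribution, or which rates are attainable once the learning rate vanishes.

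We answer both questions for spline priors, in the regular one-covariate setting of Assumption 4.1.

1. For geometric and Poisson priors, and those in between, we find the exact order of the error whenever overfitting dominates. At a constant learning rate this order is $1$ for the geometric prior and $1/\log n$ for the Poisson prior. The lower bound holds at every regular distribution.
2. We find the sharp trade-off between the rates attainable at rough and at constant cutoffs. It applies to all fixed priors on the number of knots and all bounded deterministic learning rates, when the coefficients are independent with a common bounded, continuous, positive density. None of these procedures is nearly minimax at two smoothness levels.
3. We construct a fixed discrete prior whose Gibbs posterior adapts at a constant learning rate. If a bound on the regularity constants is known, it attains the minimax rate exactly. Otherwise it loses an arbitrarily slowly growing factor.

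Several ideas are borrowed. The overfitting mechanism combines the cube-root fluctuations of Kim and Pollard (1990) with the explosion of the selected dimension under too small a penalty (Birgé and Massart, 2007). Lower bounds obtained by comparing the numerator and denominator of a posterior appear in Castillo (2008), and priors on finite nets appear in Ghosal et al. (2000).

Section 2 defines the cutoff and Section 3 the Gibbs posteriors. Section 4 states the results, Section 5 applies them to normal examples, and Section 6 discusses their scope. The proofs are in Appendices A–C.

## 2 Covariate-adjusted Youden cutoff

We observe independent copies $W_1,\dots,W_n$ of $W=(X,Y,Z)\sim P$. Here $X\in\mathbb R$ is the test result, $Y\in\{-1,1\}$ the diagnosis, and $Z\in[0,1]$ a covariate. The probabilities $p_y=P(Y=y)$ are known. Let $h_y(x,z)$ be the density of $(X,Z)$ given $Y=y$, and put
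$$\Lambda(x,z)=\int_{-\infty}^x\{h_1(x',z)-h_{-1}(x',z)\}\,dx'.$$
The cutoff $\theta^\star(z)$ minimizes $\Lambda(\cdot,z)$. When $Z$ is independent of $Y$, as in the simulations of Syring (2021), it maximizes sensitivity plus specificity among patients with covariate $z$.

We measure error by
$$\rho(\theta,\theta')=\int_0^1\{|\theta(z)-\theta'(z)|\wedge1\}\,dz,\qquad \rho(\theta)=\rho(\theta,\theta^\star).$$
This metric is at most the $L_1$ distance used by Syring, so our lower bounds hold for that distance too.

Let $S_J$ be the space of cubic splines on $[0,1]$ with $J$ equal knot intervals. Its elements are $\theta=\sum_{j=1}^{J+3}\beta_jB_j$, where $B_j$ is the uniform cubic B-spline supported on $[(j-4)/J,\,j/J]$.

## 3 Posterior inference on the cutoff

### 3.1 Objective function

The loss, empirical risk and risk are
$$\ell_\theta(x,y,z)=\frac{y}{p_y}1\{x\le\theta(z)\},\qquad R_n(\theta)=\frac1n\sum_{i=1}^n\ell_\theta(W_i),\qquad R(\theta)=\int_0^1\Lambda(\theta(z),z)\,dz.$$
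For a prior $\Pi$ and a learning rate $\omega_n>0$, the Gibbs posterior is
$$\Pi_n(d\theta)\propto e^{-\omega_nnR_n(\theta)}\,\Pi(d\theta).$$
Throughout, $\Pi$ does not depend on $n$, and $\omega_n$ is deterministic.

### 3.2 Prior distributions

A *random series prior* draws $J\ge1$ with probability $\pi_J$. It then draws $\beta_1,\dots,\beta_{J+3}$ independently from a fixed bounded, continuous, strictly positive density on $\mathbb R$, such as a normal density. We write $\Pi_J$ for the law of $\theta$ given $J$, and $\operatorname{pen}(J)=-\log\pi_J\in[0,\infty]$. A standard case of the condition in Shen and Ghosal (2015) is
$$\operatorname{pen}(J)\asymp J\log^tJ\quad\text{as }J\to\infty,\qquad t\in[0,1].\tag{1}$$
Geometric and negative binomial priors have $t=0$, and Poisson priors have $t=1$.

A *lattice prior* is specified by a nondecreasing function $A\ge1$ with $A(m)=o(m)$. It draws positive integers $(J,k)$ with probability proportional to $\exp\{-Jk\,A(Jk)\}$. It then draws $\theta$ uniformly from
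$$\Theta_{J,k}=\Bigl\{\textstyle\sum_j\beta_jB_j\in S_J:\ k\beta_j\in\mathbb Z,\ |\beta_j|\le k\text{ for all }j\Bigr\}.$$

## 4 Theoretical results

Fix $K\ge10$ and $\alpha\in(0,4]$. Let $\mathcal H_\alpha$ be the set of functions on $[0,1]$ whose derivatives of orders $0,\dots,\lceil\alpha\rceil-1$ are bounded by $K$, the last of them being Hölder with exponent $\alpha-\lceil\alpha\rceil+1$ and constant $K$. Let $\mathcal P_\alpha$ be the set of distributions satisfying the following.

**Assumption 4.1.**

i. For $y=\pm1$ and all $x,z$, we have $p_y\ge1/K$, $h_y(x,z)\le K$ and $\int h_y(x',z)\,dx'\le K$. Moreover, $h_y(x,z)\ge1/K$ when $|x-\theta^\star(z)|\le1/K$.

ii. For all $v\in\mathbb R$ and all $z$,
$$K^{-1}(|v|\wedge1)^2\le\Lambda(\theta^\star(z)+v,z)-\Lambda(\theta^\star(z),z)\le Kv^2.$$

iii. $\theta^\star\in\mathcal H_\alpha$.

Part ii is the covariate version of Syring's regular case, in which the two densities cross transversally. The minimax rate over $\mathcal P_\alpha$ is the classical boundary-fragment rate $n^{-\alpha/(3\alpha+1)}$ of Mammen and Tsybakov (1999). Appendix C.3 checks the lower bound for our class.

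### 4.1 Random series priors

**Theorem 4.1.** *Let $\Pi$ be a random series prior satisfying (1). Let $\omega_n$ be bounded, with $\log(1/\omega_n)=O(\log^tn)$. Define*
$$\varepsilon_n=\frac{\omega_n}{\log^tn},\qquad\delta_n=(n\varepsilon_n)^{-\alpha/(2\alpha+1)},$$
*and suppose $n\varepsilon_n\to\infty$. There is a constant $M$ such that:*

*a) $\sup_{P\in\mathcal P_\alpha}E_P\,\Pi_n\{\rho(\theta)>M(\varepsilon_n+\delta_n)\}\to0$;*

*b) if $\varepsilon_n/\delta_n\to\infty$, then $\sup_{P\in\mathcal P_\alpha}E_P\,\Pi_n\{\rho(\theta)<\varepsilon_n/M\}\to0$.*

Both parts apply at any constant learning rate. The error is then of exact order $\log^{-t}n$ at every $P\in\mathcal P_\alpha$, and for $t=0$ the posterior is inconsistent. With probability tending to one, any band that has posterior mass at least $1/2$ and covers $\theta^\star$ has average width at least a constant times $\log^{-t}n$.

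If $\alpha$ is known, part a) gives the minimax rate with no logarithmic factor: take $t=1$ and $\omega_n=n^{-\alpha/(3\alpha+1)}\log n$.

The following calculation motivates the proof. Moving each of $J$ pieces of the curve by $u$ in the direction favored by the noise lowers $nR_n$ by about $\sqrt{nJu}$. It raises $nR$ by about $nu^2$. At $u\asymp(J/n)^{1/3}$ the net gain is $n^{1/3}J^{2/3}$, whereas a regular likelihood gains only order $J$. At a constant learning rate, this gain exceeds $\operatorname{pen}(J)$ until $J$ is about $n/\log^{3t}n$.

### 4.2 Limits to adaptation

One might try lighter tails for $J$, an irregular choice of $\pi_J$, or a different learning rate sequence. The next result covers all of these, and its lower bound needs only normal data. Let $Q_f$ be the distribution with
$$Y\sim\mathsf{Unif}\{-1,1\},\qquad Z\sim\mathsf{Unif}(0,1)\text{ independent of }Y,\qquad X\mid Y,Z\sim\mathsf N(f(Z)+Y,1).$$
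Its cutoff is $f$, and $Q_f\in\mathcal P_\alpha$ whenever $f\in\mathcal H_\alpha$ (see Section 5).

**Theorem 4.2.** *Let $\Pi$ be a random series prior with arbitrary $(\pi_J)$, let $\omega_n$ be any bounded positive sequence, and let $0<r\le s<1/3$. If*
$$\sup_{f\in\mathcal H_\alpha}E_{Q_f}\Pi_n\{\rho(\theta)>n^{-r}\}\to0\qquad\text{and}\qquad E_{Q_0}\Pi_n\{\rho(\theta)>n^{-s}\}\to0,\tag{2}$$
*then*
$$s+(2+1/\alpha)\,r\le1.\tag{3}$$
*Conversely, if the inequality in (3) is strict, then (2) holds for any random series prior satisfying (1) with $t=1$, and $\omega_n=n^{-s}$.*

Let $r$ increase to $\alpha/(3\alpha+1)$ in (3). This shows that a procedure which is minimax over $\mathcal P_\alpha$ up to a factor $n^{o(1)}$ gains no power of $n$ even when the cutoff is identically zero. Since $Q_0$ belongs to every class, no such procedure is nearly minimax at two values of $\alpha$.

### 4.3 Lattice priors

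**Theorem 4.3.** *There is a constant $A_0$, depending only on $K$, with the following property. Let $\omega_n=\omega$ be constant, and let $\Pi$ be a lattice prior with $\lim_{m\to\infty}A(m)>A_0\omega$. Then for every $\alpha\in(0,4]$ there is a constant $M$ such that*
$$\sup_{P\in\mathcal P_\alpha}E_P\,\Pi_n\Bigl\{\rho(\theta)>M\bigl(A(n)/n\bigr)^{\alpha/(3\alpha+1)}\Bigr\}\to0.$$

A large enough constant $A$ gives the exact minimax rate for all $\alpha\in(0,4]$ at once. Any $A$ that increases to infinity works for every $K$ and $\omega$.

The lattice prior charges for resolution as well as dimension. A perturbation of height $u$ needs $k\gtrsim1/u$, and so costs about $AJ/u$. At the overfitting height $u=(J/n)^{1/3}$ this equals $An^{1/3}J^{2/3}$. Thus a prior that does not involve $n$ supplies the required $n$-dependent penalty.

## 5 Examples

For $Q_f$, the function of $v$ in Assumption 4.1 ii is even, and its derivative is $2\phi(1)e^{-v^2/2}\sinh v$, where $\phi$ is the standard normal density. For $v\ge0$ this derivative lies between $0$ and $v$, and on $[0,1]$ it is at least $v/4$. Hence part ii holds for $K\ge10$, and part i is immediate.

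The first covariate example in Section 6.2 of Syring (2021) compares $\mathsf N(0.5+z,1.5^2)$ with $\mathsf N(2+4z,2^2)$. With randomly sampled labels it belongs to $\mathcal P_4$ for large $K$. The table gives the posterior error in this example and at each $Q_f$ with $f\in\mathcal H_4$.

| Prior | Learning rate | Posterior error |
|---|---|---|
| Geometric $J$, normal coefficients | $1$ | bounded away from $0$ |
| Poisson $J$, normal coefficients | $1$ | exact order $1/\log n$ |
| Poisson $J$, normal coefficients | $n^{-s}$, $0<s<4/13$ | exact order $n^{-s}/\log n$ |
| Lattice, large constant $A$ | $1$ | $O(n^{-4/13})$ |

## 6 Discussion

Syring's fixed-dimension theorem can be strengthened to adaptive minimax concentration with the same loss and the same default learning rate. Random series priors with bounded deterministic learning rates cannot achieve this, and lattice priors can.

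Our lower bounds concern where the posterior puts its mass. They do not cover the posterior mean, or data-dependent learning rates such as those of Syring and Martin (2019). They also do not cover priors with dependent coefficients or priors that change with $n$. We treat only the quadratic margin, and we make no claim about the cost of sampling under the lattice prior.

## Appendix A. Proof of Theorem 4.1

### A.1 Preliminary results

The constants $c,C>0$ may change from line to line and do not depend on $n$, $J$ or $P$. All statements are for large $n$. Write $\omega=\omega_n$ and $\bar J=J+\log n$, and let $\|\cdot\|_I$ be the supremum norm on $I$. Put
$$\mathcal E(\theta)=R(\theta)-R(\theta^\star),\qquad\nu_n(\theta)=n\{R_n(\theta)-R(\theta)\},$$
$$L_n(\theta)=n\{R_n(\theta)-R_n(\theta^\star)\}=n\mathcal E(\theta)+\nu_n(\theta)-\nu_n(\theta^\star).$$
For a random series prior define
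$$N_J(u)=\int_{\rho(\theta)\le u}e^{-\omega L_n}\,d\Pi_J,\qquad D_J=\int e^{-\omega L_n}\,d\Pi_J.$$
Then $\Pi_n\{\rho\le u\}=\sum_J\pi_JN_J(u)\big/\sum_J\pi_JD_J$.

Assumption 4.1 gives $|\ell_\theta-\ell_{\theta'}|\le K$, $E(\ell_\theta-\ell_{\theta'})^2\le K^3\rho(\theta,\theta')$, and
$$\rho(\theta)^2\le\int_0^1(|\theta-\theta^\star|\wedge1)^2\le K\mathcal E(\theta)\le K^2\|\theta-\theta^\star\|_\infty^2.\tag{4}$$

We use three facts about splines.

* **(S1)** A cubic polynomial $p$ on an interval $I$ satisfies $\int_I(|p|\wedge1)\ge c|I|(\|p\|_I\wedge1)$. This follows from the equivalence of norms on cubics, after dividing by $\|p\|_I$ if that exceeds one.
* **(S2)** The $B_j$ are nonnegative and sum to one. On the $j$th knot interval $I$, the functions $B_j,\dots,B_{j+3}$ are linearly independent. By scaling, $\max_{j\le i\le j+3}|\beta_i|\le C\|\theta\|_I$.
* **(S3)** For $\theta^\star\in\mathcal H_\alpha$ there is $\theta_J\in S_J$ with $\|\theta_J-\theta^\star\|_\infty\le CJ^{-\alpha}$ (de Boor, 2001, Chapter XII).

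We also use two inequalities for empirical processes. Measurability is routine here, because splines can be approximated from above by splines with rational coefficients.

* **(E1)** (van der Vaart and Wellner, 1996, Theorem 2.14.1.) Suppose a class $\mathcal F$ with envelope $F$ has $L_2(Q)$ covering numbers at radius $\epsilon\|F\|_{Q,2}$ bounded by $(C/\epsilon)^C$, for all $Q$ and $0<\epsilon<1$. Then
$$E\sup_{f\in\mathcal F}\Bigl|\sum_i\{f(W_i)-Ef\}\Bigr|^4\le C'E\Bigl\{\sum_iF^2(W_i)\Bigr\}^2.$$
* **(E2)** (Talagrand's inequality; Klein and Rio, 2005, Theorems 1.1 and 1.2.) Let $T=\sup_f\sum_i\{f(W_i)-Ef\}$, where each $f$ is bounded by $K$ and has variance at most $\sigma^2$. With probability at least $1-n^{-4}$,
$$|T-ET|\le\tfrac12ET+C(\sigma\sqrt{n\log n}+\log n).$$
For a single function this is Bernstein's inequality.

**Lemma 1.** *If $\theta_0\in S_J$ is bounded by a fixed constant and $u\le1/2$, then $\Pi_J\{\|\theta-\theta_0\|_\infty\le u\}\ge e^{-CJ\log(1/u)}$. For every $u>0$, $\Pi_J\{\rho(\theta)\le u\}\le(Cu)^{J/2}$.*

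*Proof.* The first claim follows from (S2) and the positivity of the coefficient density on compact sets.

For the second, we may assume that $u$ is small and that some $\bar\theta\in S_J$ has $\rho(\bar\theta)\le u$. If $\rho(\theta)\le u$, then $\rho(\theta,\bar\theta)\le2u$. So at least $J/2$ knot intervals satisfy $\int_I(|\theta-\bar\theta|\wedge1)\le4u/J$. If the $j$th interval is among them, (S1) and (S2) give $|\beta_j-\bar\beta_j|\le Cu$. There are at most $2^J$ sets of intervals, and the coefficient density is bounded. ∎

**Lemma 2.** *Fix $J$ and a measurable function $\theta_0$. With probability at least $1-n^{-3}$,*
$$|\nu_n(\theta)-\nu_n(\theta_0)|\le C\Bigl\{\sqrt{n\bar J\rho(\theta,\theta_0)}+\bar J\Bigr\}\qquad\text{for all }\theta\in S_J.$$
*Here $C$ depends only on $K$. If $J\ge n$, the inequality holds surely.*

*Proof.* The last claim holds because the left side is at most $2Kn$. So let $J<n$, and fix $\bar\theta\in S_J$ and $u\ge J/n$.

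For a knot interval $I$ and $v>0$, consider the functions
$$f=(\ell_{\bar\theta+p}-\ell_{\bar\theta})1\{z\in I\},\qquad p\text{ cubic},\quad\int_I(|p|\wedge1)\le v.$$
Let $\xi_I(v)$ be the supremum of $|\sum_i\{f(W_i)-Ef\}|$ over this class. By (S1), the class has envelope $K1_V$, where
$$V=\{z\in I,\ |x-\bar\theta(z)|\le Cv/|I|\}\ \text{ if }v<c|I|,\qquad V=\{z\in I\}\ \text{ otherwise}.$$
In both cases $P(V)\le Cv$.

The sets $\{x\le\bar\theta(z)+p(z)\}$ form a VC class of bounded dimension. Covering them under $Q(\cdot\mid V)$ verifies the hypothesis of (E1). Hence $E\xi_I(v)^4\le C(nv)^2$ for $v\ge1/n$.

Put $v_0=u/J$ and $\zeta_I=\sup_{v\ge v_0}\xi_I(v)/v^{3/4}$. Summing over dyadic scales gives
$$E\zeta_I^4\le\sum_{i\ge0}\frac{E\xi_I(2^{i+1}v_0)^4}{(2^iv_0)^3}\le\frac{Cn^2}{v_0}.$$
If $\theta\in S_J$ and $\rho(\theta,\bar\theta)\le2u$, the numbers $v_I=v_0\vee\int_I(|\theta-\bar\theta|\wedge1)$ sum to at most $3u$. By Hölder's inequality,
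$$|\nu_n(\theta)-\nu_n(\bar\theta)|\le\sum_I\zeta_Iv_I^{3/4}\le\Bigl(\sum_I\zeta_I^4\Bigr)^{1/4}(3u)^{3/4}.$$
The right side has expectation at most $C\sqrt{nJu}$.

Now consider $\{\theta\in S_J:\rho(\theta,\theta_0)\le u\}$, and choose $\bar\theta$ in this set if it is nonempty. Since $E|\nu_n(\bar\theta)-\nu_n(\theta_0)|\le C\sqrt{nu}$, the supremum of $|\nu_n(\theta)-\nu_n(\theta_0)|$ over the set has mean at most $C\sqrt{nJu}$. By (E2), it is at most $C(\sqrt{n\bar Ju}+\log n)$ with probability at least $1-n^{-4}$. A union bound over $u=2^iJ/n$, $0\le i\le\lceil\log_2n\rceil$, finishes the proof. ∎

The next lemma shows that a set of splines with substantial prior mass fits the noise.

**Lemma 3.** *There is $a\in(0,1)$ with the following property. Suppose $\log^2n\le J\le an$, and some $\theta_J\in S_J$ satisfies $\|\theta_J-\theta^\star\|_\infty\le a(J/n)^{1/3}$. Then, with probability at least $1-n^{-3}$,*
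$$D_J\ge\exp\{c\,\omega n^{1/3}J^{2/3}-CJ\log(n/J)\}.$$

*Proof.* Until $a$ is chosen, constants do not depend on it. Set $\eta=a^{2/3}(J/n)^{1/3}$ and $G=\sqrt{nJ\eta}=a^{1/3}n^{1/3}J^{2/3}$. Then
$$\|\theta_J-\theta^\star\|_\infty\le\eta\le a,\qquad n\eta/J\ge1,\qquad n\eta^2=aG,\qquad G\ge J\ge\log^2n.$$
The splines $B_{4j}$, $1\le j\le\lfloor J/4\rfloor$, have nonoverlapping supports in $[0,1]$, and each integrates to $1/J$. For $\sigma\in\{0,1\}^{\lfloor J/4\rfloor}$ let $\theta_\sigma=\theta_J+\eta\sum_j\sigma_jB_{4j}$. Then
$$\nu_n(\theta_\sigma)-\nu_n(\theta_J)=\sum_j\sigma_jT_j,\qquad T_j=\nu_n(\theta_J+\eta B_{4j})-\nu_n(\theta_J).$$

For small $a$, Assumption 4.1 i shows that $\ell_{\theta_J+\eta B_{4j}}-\ell_{\theta_J}$ is nonzero with probability of order $\eta/J$. When nonzero, its modulus lies in $[1,K]$. Thus $ET_j^2\asymp n\eta/J$ and $ET_j^4\le C(n\eta/J)^2$. Hölder's inequality gives
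$$E|T_j|\ge(ET_j^2)^{3/2}/(ET_j^4)^{1/2}\ge c\sqrt{n\eta/J}.$$
The $T_j$ are centered, so $U=\max_\sigma(-\sum_j\sigma_jT_j)$ has mean $\frac12\sum_jE|T_j|\ge cG$.

Apply (E2) to $U$, with variances at most $C\eta$. Since $\sqrt{n\eta\log n}+\log n=o(G)$, we get $U\ge c_1G$ with probability at least $1-n^{-4}$. Similarly $|\nu_n(\theta_J)-\nu_n(\theta^\star)|=o(G)$ with that probability. If $\hat\theta$ is the $\theta_\sigma$ attaining $U$, then (4) yields
$$L_n(\hat\theta)\le4Kn\eta^2+o(G)-c_1G.$$

At each $z$, the value $\hat\theta(z)$ is either $\theta_J(z)$ or $\theta_{(1,\dots,1)}(z)$. So if $\|\theta-\hat\theta\|_\infty\le\eta^2$, the losses $\ell_\theta$ and $\ell_{\hat\theta}$ differ only within vertical distance $\eta^2$ of these two fixed curves. That region has probability at most $C\eta^2$. By (E2), it contains at most $C(n\eta^2+\log n)$ observations with probability at least $1-n^{-4}$.

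On the intersection of these three events, every such $\theta$ satisfies
$$L_n(\theta)\le-c_1G+CaG+o(G)\le-c_1G/2,$$
once $a$ is small enough. By Lemma 1, these $\theta$ have $\Pi_J$-mass at least $e^{-CJ\log(1/\eta)}$. Finally, $\log(1/\eta)\le\log(n/J)$. ∎

Let $\Omega_n$ be the event that Lemma 2 holds with $\theta_0=\theta^\star$ for every $J$, and that Lemma 3 holds for every $J$ meeting its hypotheses. Its probability is at least $1-2n^{-2}$, uniformly over $\mathcal P_\alpha$.

**Lemma 4.** *On $\Omega_n$, for all $J$, all $\theta\in S_J$ with $\rho(\theta)>0$, and all $u>0$,*
$$N_J(u)\le\exp\{C\omega(\sqrt{n\bar Ju}+\bar J)\}\,(1\wedge Cu)^{J/2},\tag{5}$$
$$L_n(\theta)\ge n\rho(\theta)^2/(2K)-C\bar J/\rho(\theta),\tag{6}$$
$$L_n(\theta)\ge n\mathcal E(\theta)/2-Cn^{1/3}\bar J^{2/3}.\tag{7}$$
*Suppose further that $u\le1/2$ and $\bar J\le C_1nu^3$ for a fixed $C_1$. Then every $\theta\in S_J$ with $\|\theta-\theta^\star\|_\infty\le C_1u$ has $L_n(\theta)\le Cnu^2$. If such a $\theta$ exists, then*
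$$D_J\ge\exp\{-C\omega nu^2-CJ\log(1/u)\}.\tag{8}$$

*Proof.* Lemmas 1 and 2 and $\mathcal E\ge0$ give (5). For (6) and (7), use Lemma 2, (4), $\rho\le1$, and
$$C\sqrt{n\bar J\rho}\le n\rho^2/(2K)+C'\min\{\bar J/\rho,\ n^{1/3}\bar J^{2/3}\}.$$
When $\bar J>n$, (7) holds because $|L_n|\le Kn$ and $\mathcal E\le K$. The upper bound on $L_n$ follows from (4) and Lemma 2. Applying it on a supremum-norm ball of radius $u$ around $\theta$, together with Lemma 1, gives (8). ∎

### A.2 Proof of Theorem 4.1 a)

Work on $\Omega_n$. The hypotheses imply $\log(1/\varepsilon_n)\le C\log^tn$ and $\sum_J\pi_J^{1/2}<\infty$. Let $u=\varepsilon_n\vee\delta_n$. Since $\rho\le1$, we may assume $u\le1/2$. By the definition of $\delta_n$,
$$u^{-1/\alpha}\le n\varepsilon_nu^2\le nu^3.$$
Hence $nu^3\ge n^{1/(3\alpha+1)}\ge n^{1/13}$. Also $\omega nu^2\ge n\varepsilon_n\delta_n^2\to\infty$.

For the denominator, choose $J_0\asymp u^{-1/\alpha}$ large enough for the bounds in (1) to apply. Then $J_0\log^tn\le C\omega nu^2$. By (S3), (8) and (1),
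$$\pi_{J_0}D_{J_0}\ge e^{-C\omega nu^2}.$$

For the numerator, let $\theta\in S_J$ have $\rho(\theta)>Mu$, with $M\ge1$. By (6),
$$\omega L_n(\theta)\ge\frac{M^2\omega nu^2}{2K}-\frac{C\omega\bar J}{Mu}.$$
If $J\le nu^3$, the last term is at most $C\omega nu^2$. If $J>nu^3$, then $\omega/u\le\log^tn\le C\log^tJ$, so the last term is at most $\operatorname{pen}(J)/2$ for large $M$. Therefore
$$\Pi_n\{\rho>Mu\}\le\exp\bigl[-\{M^2/(2K)-C\}\,\omega nu^2\bigr]\sum_J\pi_J^{1/2},$$
which vanishes for large $M$. ∎

### A.3 Proof of Theorem 4.1 b)

Work on $\Omega_n$. The hypothesis is equivalent to $\varepsilon_nn^{\alpha/(3\alpha+1)}\to\infty$. For a small constant $\tau$, set
$$J_1=\lceil\tau^3n\varepsilon_n^3\rceil,\qquad u_1=(J_1/n)^{1/3}\in[\tau\varepsilon_n,2\tau\varepsilon_n],\qquad G=\omega n^{1/3}J_1^{2/3}=\omega J_1/u_1.$$
Then $n^{1/13}\le J_1\le an$ and $J_1^{-\alpha}=o(u_1)$, so Lemma 3 applies to $J_1$. Moreover $G\ge J_1\log^tn/(2\tau)\to\infty$, and
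$$\operatorname{pen}(J_1)+CJ_1\log(n/J_1)\le CJ_1\{\log^tn+\log(1/\tau)\}\le C\tau\log(1/\tau)\,G.$$
Thus $\pi_{J_1}D_{J_1}\ge e^{c_2G}$ for all small $\tau$, with $c_2>0$ independent of $\tau$.

Let $u=\kappa u_1$ for a small constant $\kappa$. For $J\le J_1$, (5) gives
$$N_J(u)\le\exp\{CG(\sqrt\kappa+u_1)\}\le e^{c_2G/2},$$
provided $\tau$ and $\kappa$ are small. Now fix such a $\tau$.

For $J>J_1$, we have
$$C\omega\sqrt{n\bar Ju}\le C\sqrt\kappa\,\omega J/u_1\le C\sqrt\kappa\,\tau^{-1}J\log^tn.$$
This is at most $\operatorname{pen}(J)/2$ if $\kappa$ is small enough. Since $\omega$ is bounded, small $\kappa$ also ensures $e^{C\omega\bar J}(Cu)^{J/2}\le1$. So (5) gives $\pi_JN_J(u)\le\pi_J^{1/2}$. Altogether,
$$\Pi_n\{\rho\le\kappa\tau\varepsilon_n\}\le e^{-c_2G}\Bigl(e^{c_2G/2}+\sum_J\pi_J^{1/2}\Bigr)\to0.\qquad∎$$

## Appendix B. Proof of Theorem 4.2

### B.1 Preliminary results

Suppose (2) holds and (3) fails. Since $r\le s$, we may decrease $r$ so that $r<\alpha/(3\alpha+1)$ and (3) still fails. Put
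$$b=r/\alpha,\qquad\Delta=\tfrac23(1-3r-b)>0.$$
Failure of (3) is equivalent to $1-3s<b-3\Delta$. Choose $b_0$ strictly between these two numbers, and let $\lambda=b/b_0>1$. Define
$$w_n=\omega_nn^{1/3},\qquad\Psi(J)=\{\operatorname{pen}(J)+J\}/J^{2/3}\ge J^{1/3}.$$

The first lemma says that concentration at rough cutoffs requires some large model to be cheap. The second says that concentration at $Q_0$ requires all large models in a certain range to be expensive.

**Lemma 5.** *For every large $n$ there is $J_n\in[cn^b,n]$ with $\Psi(J_n)\le Cw_nn^\Delta$.*

*Proof.* Let $u=n^{-r}$ and $f(z)=5u\sin(2\pi mz)$, where $m=\lfloor c_3n^b\rfloor$ and $c_3$ is small enough that $f\in\mathcal H_\alpha$.

We first show that $\rho(\theta,f)>u$ for all $\theta\in S_J$ with $J\le m/4$. The fourth difference with step $1/(2m)$ annihilates cubics and maps $f$ to $16f$. So, for $z$ in the left half of a knot interval $I$,
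$$16|f(z)|\le\sum_{i=0}^4\binom4i\Bigl\{\bigl|(\theta-f)(z+i/(2m))\bigr|\wedge1\Bigr\}.$$
The truncation is allowed because the left side is below one. The average of $|\sin(2\pi mz)|$ over that half interval is at least $1/2$. Integrating, and summing over $I$, gives $\rho(\theta,f)\ge5u/4$.

Now sample from $Q_f$. By (2), there is a sample in $\Omega_n$ with $\Pi_n\{\rho\le u\}\ge1/2$. Fix $J_*$ with $\pi_{J_*}>0$, and apply (8) to the zero function in $S_{J_*}$. This gives
$$\sum_{J>m/4}\pi_JN_J(u)\ge\tfrac12\pi_{J_*}D_{J_*}\ge\exp(-C\omega nu^2-C\log n).$$
Because $\sum_{J\ge1}e^{-J}<1$ and $\log n=o(m)$, some $J>m/4$ satisfies $\pi_JN_J(u)\ge\exp(-2J-C\omega nu^2)$. Compare this with (5), using $\log(1/u)=r\log n$ and the boundedness of $\omega$. We obtain
$$\operatorname{pen}(J)+cJ\log n\le C\omega(\sqrt{nJu}+nu^2).$$
If $J\ge nu$, the right side is at most $CJ$, which is impossible. So $J\le n$. Finally,
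$$\sqrt{nJu}\le nu^2+n^{1/3}J^{2/3},\qquad nu^2=n^{1/3+\Delta+2b/3}\le Cn^{1/3+\Delta}J^{2/3}.$$
Dividing by $J^{2/3}$ proves the lemma. ∎

**Lemma 6.** *Fix $c_4>0$. For all large $n$, every $J'\in[c_4n^{b_0},n^{1/\lambda}]$ satisfies $w_n\le\Psi(J')\log^2n$.*

*Proof.* Suppose this fails for some $J'=J'(n)$ along a subsequence. Sample from $Q_0$, work on $\Omega_n$, and put $u=n^{-s}$ and $G_J=w_nJ^{2/3}$. The cutoff lies in every $S_J$, so Lemma 3 applies to all $J\in[J',an]$. We have $G_{J'}>\{\operatorname{pen}(J')+J'\}\log^2n$. Hence $G_{J'}\to\infty$ and
$$\pi_{J'}D_{J'}\ge e^{c_5G_{J'}}.$$

Let $J''=J'\vee nu$ and $u_J=(J/n)^{1/3}$. Since $b_0>1-3s$ and $\lambda>1$, both $u/u_J$ and $u_J$ are bounded by a negative power of $n$ for $J'\le J\le J''$. So there is $\kappa>0$ such that, in this range,
$$C\omega(\sqrt{n\bar Ju}+\bar J)\le CG_J\bigl(\sqrt{u/u_J}+u_J\bigr)\le n^{-\kappa}G_J.$$
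We now apply (5) in three ranges.

* If $J<J'$, then $N_J(u)\le\exp(n^{-\kappa}G_{J'})$.
* If $J>J''$, then $N_J(u)\le e^{CJ}(Cu)^{J/2}\le1$.
* If $J'\le J\le J''$, then $N_J(u)\le\exp(n^{-\kappa}G_J-J)$. This is at most one unless $J<n^{-\kappa}G_J$. In that case Lemma 3 gives $D_J\ge e^{2c_6G_J}$, and so $N_J(u)\le e^{-c_6G_{J'}}D_J$.

Therefore
$$\Pi_n\{\rho\le u\}\le\exp\{(n^{-\kappa}-c_5)G_{J'}\}+e^{-c_6G_{J'}}\to0$$
along the subsequence. This contradicts (2). ∎

### B.2 Proof of Theorem 4.2

Let $v=\limsup_n\log w_n/\log n$. The learning rates are bounded, so $v\le1/3$. Lemma 5 and $\Psi(J)\ge J^{1/3}$ give $v\ge b/3-\Delta$.

For large $n$, put $n'=\lfloor n^{1/\lambda}\rfloor$. The integer $J_{n'}$ from Lemma 5 lies in $[c_4n^{b_0},n^{1/\lambda}]$ for a fixed $c_4>0$. Lemmas 5 and 6 together give
$$w_n\le Cw_{n'}(n')^\Delta\log^2n.$$
Taking logarithms and upper limits yields $\lambda v\le v+\Delta$. Hence $(\lambda-1)(b/3-\Delta)\le\Delta$, which rearranges to $b-b_0\le3\Delta$. This contradicts the choice of $b_0$ and proves (3).

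For the converse, take $t=1$ and $\omega_n=n^{-s}$, so that $\varepsilon_n=n^{-s}/\log n$. Strict inequality in (3) gives $\varepsilon_n+\delta_n=o(n^{-r})$. Theorem 4.1 a) then proves the first limit in (2).

At $Q_0$ the cutoff belongs to every $S_J$. The proof in A.2 therefore applies with $u=\varepsilon_n$ and a fixed $J_0$, since $nu^3$ still exceeds a positive power of $n$. It gives concentration at rate $M\varepsilon_n=o(n^{-s})$. ∎

## Appendix C. Proof of Theorem 4.3

### C.1 Preliminary results

**Lemma 7.** *There is $A_0=A_0(K)$ such that, with probability $1-O(1/n)$ uniformly over $\mathcal P_\alpha$, all $J$, $k$ and $\theta\in\Theta_{J,k}$ satisfy*
$$L_n(\theta)\ge\tfrac12n\mathcal E(\theta)-A_0Jk-Cn^{1/3}\log^{2/3}n.$$

*Proof.* If $Jk>n$, use $|L_n|\le Kn$ and $\mathcal E\le K$. If $J<\log n$, use (7). There remain at most $n^2$ pairs $(J,k)$, each with $\bar J\le2J$.

For such a pair, let $\bar\theta$ minimize $\mathcal E$ over the finite set $\Theta_{J,k}$. Take any $\theta\in\Theta_{J,k}$ and put $p=\theta-\bar\theta$. On each knot interval $I$, either $p$ vanishes or one of its four active coefficients has modulus at least $1/k$. In the second case, (S1) and (S2) give $|I|^{-1}\int_I(|p|\wedge1)\ge c/k$. In either case, the Cauchy–Schwarz inequality yields
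$$\int_I(|p|\wedge1)\le Ck\int_I(|p|\wedge1)^2.$$
Summing over $I$ and using (4),
$$\rho(\theta,\bar\theta)\le Ck\{\mathcal E(\theta)+\mathcal E(\bar\theta)\}\le2Ck\,\mathcal E(\theta).$$
Lemma 2 with $\theta_0=\bar\theta$ now gives, simultaneously for all $\theta\in\Theta_{J,k}$,
$$|\nu_n(\theta)-\nu_n(\bar\theta)|\le C\{\sqrt{nJk\,\mathcal E(\theta)}+J\}\le\tfrac14n\mathcal E(\theta)+A_0Jk.$$
Bernstein's inequality and $\rho(\bar\theta)^2\le K\mathcal E(\bar\theta)\le K\mathcal E(\theta)$ give
$$|\nu_n(\bar\theta)-\nu_n(\theta^\star)|\le C\{\sqrt{n\rho(\bar\theta)\log n}+\log n\}\le\tfrac14n\mathcal E(\theta)+Cn^{1/3}\log^{2/3}n.$$
Each pair fails with probability at most $2n^{-3}$. Add the last two displays and take a union bound. ∎

### C.2 Proof of Theorem 4.3

Work on $\Omega_n$ and on the event of Lemma 7. Let $u=\{A(n)/n\}^{\alpha/(3\alpha+1)}$, $J_0=\lceil u^{-1/\alpha}\rceil$ and $k_0=\lceil1/u\rceil$. Then $u\to0$, $\bar J_0\le Cnu^3$, $J_0k_0\le n$, and $nu^2\ge n^{5/13}$.

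The spline $\theta_{J_0}$ from (S3) has bounded coefficients, by (S2). Rounding them gives $\theta_0\in\Theta_{J_0,k_0}$ with $\|\theta_0-\theta^\star\|_\infty\le Cu$. Lemma 4 gives $L_n(\theta_0)\le Cnu^2$. Also,
$$-\log\Pi\{\theta_0\}\le C+J_0k_0A(n)+(J_0+3)\log(2k_0^2+1)\le CA(n)u^{-1-1/\alpha}=Cnu^2.$$
Thus $\int e^{-\omega L_n}\,d\Pi\ge e^{-Cnu^2}$.

By Lemma 7 and (4),
$$\int_{\rho>Mu}e^{-\omega L_n}\,d\Pi\le C\exp\Bigl\{-\frac{\omega M^2nu^2}{2K}+Cn^{1/3}\log^{2/3}n\Bigr\}\sum_{J,k}e^{-Jk\{A(Jk)-A_0\omega\}}.$$
The series converges because $\lim_mA(m)>A_0\omega$. Since $n^{1/3}\log^{2/3}n=o(nu^2)$, the ratio of the two integrals vanishes for large $M$. ∎

### C.3 The minimax lower bound

This is the standard hypercube argument, included to confirm that it fits Assumption 4.1. Fix a compactly supported, 1-Lipschitz function $\chi$ with $|\chi|\le1$, $\chi=1$ on $[-1,1]$, and $\int\chi=0$. Fix a nonzero smooth function $\varphi$ supported in $(0,1)$. For an integer $m$, let $\epsilon=m^{-\alpha}$ and
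$$f_\sigma(z)=c\,\epsilon\sum_{j=0}^{m-1}\sigma_j\varphi(mz-j),\qquad\sigma\in\{0,1\}^m,$$
with $c$ small enough that $f_\sigma\in\mathcal H_\alpha$ and $|f_\sigma|\le\epsilon/2$. Take $p_y=1/2$ and
$$h_y(x,z)=\tfrac12\bigl[1+y\{x-f_\sigma(z)\chi(x/\epsilon)\}\bigr],\qquad|x|\le1.$$

For large $m$ these are densities. The difference $h_1-h_{-1}$ has slope between $1/2$ and $3/2$ in $x$, and it vanishes at $f_\sigma(z)$. So these distributions belong to $\mathcal P_\alpha$, with cutoff $f_\sigma$.

Changing one coordinate of $\sigma$ moves the cutoff by $c\epsilon/m$ in $\rho$. It moves the distribution by at most $C\epsilon^3/m$ in squared Hellinger distance. With $m\asymp n^{1/(3\alpha+1)}$, Assouad's lemma shows that every estimator, randomized or not, has worst-case expected error at least $c\epsilon$ on this family.

The family has diameter $O(\epsilon)$. If a posterior concentrated uniformly at rate $o(\epsilon)$, then projecting a posterior draw onto the family would give expected error $o(\epsilon)$. So no posterior concentrates uniformly over $\mathcal P_\alpha$ at a rate $o(n^{-\alpha/(3\alpha+1)})$. ∎
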